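# Bound-Constrained Coefficient Identification in the Plane: Gauss-Newton Steps and Smoothed Global Optimization in Almost Linear Time for Mesh-Resolved Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arithmetic cost of identifying a diffusion coefficient from observations of a semilinear elliptic state on an arbitrary measurable subset of the unit square. The coefficient has fixed positive lower and upper bounds and is $H^1$-regularized. The mesh is uniform, with width $h$ and $N$ nodes, and the regularization parameter satisfies $\gamma\ge h^4$.

First, we solve the bound-constrained Gauss-Newton subproblem at any $H^1$-bounded iterate to accuracy $\varepsilon$ in $N^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$ operations. The bound is uniform in $\gamma$, the observation set and the active set.

Second, we treat the nonconvex problem under the rule $\gamma=\max\{\gamma_0,\text{discrepancy}/S\}$, with $S$ fixed and $\gamma_0\in[h^4,1]$. We give an algorithm that always returns an $\varepsilon$-global minimizer. If the reference field of the regularization is randomly perturbed with a fixed amplitude, its expected cost is $N^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$ for all bounded data. Without perturbation, and under a linear variational source condition with fixed constants, it attains $H^1$ error $O(\sqrt\zeta)$ at noise level $\zeta\ge h^4$ in $N^{1+o(1)}$ operations. The constants in these global results grow rapidly with $S$.

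## 1 Introduction

Inverse problems governed by partial differential equations (PDEs) are commonly posed as regularized least squares problems, with pointwise bounds that keep the parameter physically meaningful. Ideally, solving such a problem would cost little more than solving the PDE. There are three obstacles. Informative data call for weak regularization, which makes the Hessian ill-conditioned. The active set is unknown and may be irregular. Finally, the objective is nonconvex.

Hartland, Petra, Petra and Wang [1] develop an interior-point Gauss-Newton method for such problems and test it on a diffusion coefficient, with the state observed on half of a square. They bound the spectra of their preconditioned linear systems independently of the mesh and the barrier parameter. That bound deteriorates as the regularization parameter $\gamma$ decreases. The mesh independence of the outer iteration is observed numerically, and the iteration seeks a stationary point.

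In this work we address all three obstacles for the same PDE, with an upper bound on the coefficient added and with an arbitrary observation set. We use uniform meshes that resolve the regularization length $\gamma^{1/4}$, that is, $\gamma\ge h^4$. At $\gamma=h^4$, the standard cost bounds for a single bound-constrained Gauss-Newton subproblem are of order $N^2$, up to logarithms. This is so both for accelerated proximal gradient methods and for interior-point methods with classical nested dissection.

We replace the interior-point loop by a multilevel recursion. Coarsening the mesh by a factor $b$ permits the regularization to be multiplied by $b^4$. Acceleration compensates for this change with $O(b^2\log b)$ coarse solves, each on a problem that is $b^d$ times smaller in dimension $d$. The essential step is to transfer the bound constraints to the coarse mesh with a loss that is independent of $b$.

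**Related work.** Regularization-robust preconditioners are available for several linear control problems [2,3]. Alger et al. [4] formulate the broader goal of scalability with respect to the data, and hierarchical Hessian approximations [5] pursue the same goal. Multigrid preconditioners for interior-point systems are analyzed in [6]. These works concern individual linear systems.

For obstacle problems, active set iteration counts can grow under refinement [7], and multigrid methods are surveyed in [8]. Chen, Peng and Wang [9] obtain nearly linear time for graph Laplacians, and Vladu [10] obtains $\widetilde O(N^{1/3})$ interior-point iterations for M-matrices. The dense data-misfit Hessian puts our problem outside both classes.

From [9] we take the idea of combining recursion, acceleration and compression of one-dimensional convex functions. Polynomial acceleration between levels goes back to [11], and chains of increasingly regularized preconditioners appear in [12]. Our coarsening is a nonlinear counterpart of the fictitious space lemma [13] and of additive Schur complement approximation [14].

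Global convergence for nonlinear inverse problems is known under a source condition with a smallness requirement [15]. More recent results treat discretized coefficient problems with exact data [16] and statistical estimators that relax the PDE constraint [17]. Our outer method uses exact penalization [18], a modified Gauss-Newton iteration [19], and a search over a few nonconvex directions [20]. Random perturbation of low-rank nonconvex problems is studied in [21]. We know of no published almost linear bound, uniform in $\gamma$, for either the subproblem or the nonconvex problem treated here.

**Contributions.**

1. Theorem 1 gives a multilevel solver for $H^1$-regularized quadratic problems with pointwise convex terms in two and three dimensions. It assumes a smoothing and approximation property of the Hessian.
2. Theorem 2 verifies that property for the planar coefficient problem from only the pointwise bounds and an $H^1$ bound on the iterate. It gives almost linear cost for every $\gamma\ge h^4$.
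3. Theorem 3 solves the planar nonconvex problem globally when $\gamma$ is a fixed multiple of the discrepancy, subject to a floor $\gamma_0\ge h^4$. The cost is almost linear in expectation under a random perturbation of the reference field, and deterministically under a growth condition.

## 2 Preliminaries

**Notation.** Let $\Omega=(0,1)^d$ and let $1/h$ be a power of two. For $t\in\{h,2h,4h,\dots,1\}$, $V_t$ is the space of continuous piecewise multilinear functions on the uniform mesh of width $t$. We identify functions with their nodal vectors, and set $N=\dim V_h$ and $L=\log_2(4/h)$.

The norms of $L^2(\Omega)$, $H^1(\Omega)$, $H^1(\Omega)^*$ and $L^2(\omega)$ are $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_{-1}$ and $\|\cdot\|_\omega$. The Euclidean norm is $|\cdot|$. Costs count exact real arithmetic operations, square roots and comparisons. We use standard finite element estimates [22], including $\|v\|_{L^\infty}\le C\sqrt L\,\|v\|_1$ on $V_h$ when $d=2$.

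### 2.1 Optimization problem formulation

Let $d=2$, and fix $0<\rho_\ell<\rho_u$ and $M>0$. Let $\omega\subset\Omega$ be measurable, and let the forcing and the data satisfy $\|g\|_0,\|u_d\|_\omega\le M$. The element integrals involving $g$, $u_d$ and $\omega$ are part of the input. For a coefficient in

$$\mathcal A=\{\rho\in V_h:\rho_\ell\le\rho\le\rho_u\},$$

the state $u=u(\rho)\in V_h$ is the unique solution of

$$\int_\Omega \rho\nabla u\cdot\nabla v+(u+u^3/3-g)v=0,\qquad v\in V_h. \tag{1}$$

With the residual $r(\rho)=u(\rho)-u_d$ and a reference field $\rho_0$, the problem is

$$\min_{\rho\in\mathcal A}\ f_\gamma(\rho)=\tfrac12\|r(\rho)\|_\omega^2+\tfrac\gamma2\big(\|\rho-\rho_0\|_0^2+\|\nabla\rho\|_0^2\big). \tag{2}$$

The linearized state $F\delta\in V_h$ at $\rho$ is defined by

$$a(F\delta,v)=-\int_\Omega\delta\,\nabla u\cdot\nabla v\quad(v\in V_h),\qquad a(w,v)=\int_\Omega\rho\nabla w\cdot\nabla v+(1+u^2)wv. \tag{3}$$

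After division by $\gamma$, Gauss-Newton and Levenberg-Marquardt subproblems have the form

$$\min_{\rho+\delta\in\mathcal A}\ \tfrac12\|\delta-\delta_0\|_1^2+\tfrac1{2\gamma}\|r(\rho)+F\delta\|_\omega^2 \tag{4}$$

with $\delta_0\in V_h$. The plain Gauss-Newton step for $\rho_0=0$ has $\delta_0=-\rho$.

### 2.2 Separable functions and reducers

A function $\phi(v)=\sum_i\phi_i(v_i)$ of the nodal values is *simple* if the following hold for each $i$:

- $\phi_i:\mathbb R\to(-\infty,\infty]$ is proper, closed and convex;
- in $O(L)$ operations one can evaluate $\phi_i$, or minimize $\phi_i(x)+c_1x^2+c_2x$ for given $c_1>0$ and $c_2$.

Indicators of intervals are examples. So are convex piecewise quadratics stored in sorted tables of polynomial size. Translations, positive multiples and added affine terms preserve simplicity, and are recorded with four numbers per node.

For a positive definite quadratic form $q$ and a convex $\phi$ with $\phi(0)=0$, put

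$$m(\phi,q)=\min_v\big(\phi(v)+\tfrac12q(v)\big)\le0 .$$

Strong convexity gives $q(v^\star)\le2|m(\phi,q)|$ at the minimizer $v^\star$. We repeatedly use the inequality

$$\phi(v/K)+\tfrac K2q(v/K)\le \tfrac1K\big(\phi(v)+\tfrac12q(v)\big),\qquad K\ge1. \tag{5}$$

An *$\alpha$-reducer for $q$* is a procedure that, given a simple $\phi$ with $\phi(0)=0$, returns $v$ with

$$\phi(v)+\tfrac12q(v)\le\alpha\,m(\phi,q).$$

Moving the origin to another feasible point adds only an affine term, which is separable. Hence one call, together with one product with the matrix of $q$, multiplies the optimality gap of any feasible point by at most $1-\alpha$.

## 3 A multilevel method for bound-constrained subproblems

In this section $d\in\{2,3\}$ and all constants are absolute. We minimize

$$\Phi(v)=\phi(v)+\tfrac12\|v\|_1^2+\tfrac1{2\gamma}v^\top H_hv,\qquad v\in V_h,$$

where $\phi$ is simple and $H_h$ has the following property.

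**Property (M).** There are numbers $\Lambda,\Theta\ge1$ and symmetric positive semidefinite matrices $H_t$ on $V_t$ such that a product with $H_t$ costs at most $\Theta t^{-d}$ operations, and the seminorms $[v]_t=(v^\top H_tv)^{1/2}$ satisfy

$$[v]_h\le\Lambda\|v\|_{-1}\qquad(v\in V_h), \tag{6}$$

$$\big|[v]_t-[v]_h\big|\le\Lambda t^2\|v\|_1\qquad(v\in V_t). \tag{7}$$

**Theorem 1.** *Assume Property (M). Let $\gamma>0$, $\nu=2+\Lambda h^2/\sqrt\gamma$ and $\varepsilon\in(0,1)$. For any simple $\phi$, the optimality gap of a given feasible point for $\Phi$ can be multiplied by at most $\varepsilon$, deterministically, in*

$$C\,\chi_d\,N(\Theta+L^2)\,\nu\log\nu\,\log(2/\varepsilon)$$

*operations. Here $\chi_3=1$ and $\chi_2=\exp(C\sqrt{L\log L})$.*

For mesh widths $t\le T$, define on $V_t$ the form

$$q_{t,T}(v)=\|v\|_1^2+\Lambda^{-2}T^{-4}[v]_t^2 .$$

The first index is the mesh width and the second is the regularization length. By the definition and (7),

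$$q_{t,T}\le q_{t,t}\le(T/t)^4q_{t,T},\qquad \tfrac13q_{h,T}\le q_{t,T}\le3q_{h,T}\quad\text{on }V_t. \tag{8}$$

Since $[v]_t\le2\Lambda\|v\|_1$, we also have

$$C^{-1}t^d|v|^2\le q_{t,T}(v)\le Ct^{d-6}|v|^2. \tag{9}$$

### 3.1 Coarsening the constraints

Let $T=bt$ with $b\ge2$. For each coarse node $Q$, let $\theta_Q\in V_T$ be its basis function and $\theta_{Qi}$ the value of $\theta_Q$ at the fine node $i$. The *patch* of $Q$ is the box of fine nodes with $\theta_{Qi}>0$. Let $m_i$ be the integral of the $i$-th fine basis function. For a vector $v$ on the patch, define

$$w_{Qi}=\frac{m_i\theta_{Qi}}{\int_\Omega\theta_Q},\qquad \mu_Q(v)=\sum_iw_{Qi}v_i,\qquad \mathcal E_Q(v)=t^{d-2}\sum_{i\sim j}(v_i-v_j)^2+t^d\sum_iv_i^2 .$$

Here $i\sim j$ ranges over the mesh edges within the patch. The weights $w_{Qi}$ are positive, sum to one, and are at most $Cb^{-d}$. The discrete Poincaré inequality on a box therefore gives

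$$t^d\sum_i\big(v_i-\mu_Q(v)\big)^2\le CT^2\mathcal E_Q(v). \tag{10}$$

The constraints on a patch are summarized by a convex function of one variable,

$$\Gamma_Q(x)=\min\Big\{\sum_i\theta_{Qi}\phi_i(v_i)+\tfrac12\mathcal E_Q(v):\ \mu_Q(v)=x\Big\}. \tag{11}$$

**Proposition 1.** *Suppose each $\phi_i$ is convex and piecewise linear, with compact domain and $O(L)$ pieces. Then $\Gamma_Q$ is piecewise quadratic with $O(b^dL)$ pieces. It can be tabulated, together with the minimizers in (11), in $O(b^{4d}L)$ operations.*

*Proof.* Write $\mathcal E_Q(v)=v^\top Bv$ and $w=(w_{Qi})_i$. The matrix $B$ is positive definite with nonpositive off-diagonal entries, so its principal submatrices have nonnegative inverses.

Replace the constraint in (11) by the term $-\tau w^\top v$, and set $z=\tau w-Bv$. A vector $v$ is the minimizer $v(\tau)$ exactly when each pair $(v_i,z_i)$ lies on the graph of $\partial(\theta_{Qi}\phi_i)$. This graph is an ascending staircase. For very negative $\tau$, every pair lies on the initial vertical ray.

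Now increase $\tau$, assigning a pair at a corner to the next segment. Let $I$ be the set of indices on horizontal segments. The optimality conditions are preserved by keeping $z_I$ and $v_{I^c}$ fixed and setting

$$\dot v_I=B_{II}^{-1}w_I>0,\qquad \dot z_i=w_i-B_{iI}\dot v_I>0\quad(i\notin I).$$

Every pair thus moves forward along its staircase. There are $O(b^dL)$ corners in total, and each requires one linear solve of cost $O(b^{3d})$.

The mean $\mu_Q(v(\tau))$ sweeps the whole domain of $\Gamma_Q$, and $v(\tau)$ solves (11) for that mean. Between corners, $v(\tau)$ is either constant or an affine function of its mean. ∎

**Proposition 2.** *There is an absolute $\alpha_0>0$ such that an $\alpha_0$-reducer for $q_{t,T}$ can be realized by one call of a $\frac12$-reducer for $q_{T,T}$ and $O(b^{3d}L^2t^{-d})$ further operations.*

*Proof.* By (9) and Proposition 6 in Appendix A, we may replace $\phi$ by a piecewise linear majorant of the kind used in Proposition 1. This loses a factor of at most six.

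For families $\mathbf v=(v_Q)_Q$ of independent patch vectors, define

$$c(\mathbf v)=\sum_Q\mu_Q(v_Q)\theta_Q\in V_T,\qquad (G\mathbf v)_i=\sum_Q\theta_{Qi}v_{Q,i},$$

$$\hat\phi(\mathbf v)=\sum_{Q,i}\theta_{Qi}\phi_i(v_{Q,i}),\qquad \hat q(\mathbf v)=\sum_Q\mathcal E_Q(v_Q)+q_{T,T}(c(\mathbf v)).$$

Let $Rv$ be the family of restrictions of $v\in V_t$ to the patches. The $\theta_Q$ form a nonnegative partition of unity. Hence, using Jensen's inequality for the last relation,

$$GRv=v,\qquad\hat\phi(Rv)=\phi(v),\qquad\phi(G\mathbf v)\le\hat\phi(\mathbf v). \tag{12}$$

Write $e=G\mathbf v-c(\mathbf v)=\sum_Qe_Q$, where $e_Q\in V_t$ has nodal values $\theta_{Qi}(v_{Q,i}-\mu_Q(v_Q))$ on the patch and zero elsewhere. The function $e_Q$ is supported in $\operatorname{supp}\theta_Q$, and the choice of weights gives $\int e_Q=0$. Since $\theta_Q$ changes by at most $1/b$ along a fine edge, (10) gives

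$$\|\nabla e_Q\|_0^2+T^{-2}\|e_Q\|_0^2\le C\mathcal E_Q(v_Q).$$

For $y\in H^1(\Omega)$, subtracting the local mean of $y$ gives

$$\Big|\int e_Qy\Big|\le CT\|e_Q\|_0\|\nabla y\|_{L^2(\operatorname{supp}\theta_Q)} .$$

The supports have bounded overlap. Summing these estimates and using (6), we obtain

$$q_{h,T}(e)\le\|e\|_1^2+T^{-4}\|e\|_{-1}^2\le C\sum_Q\mathcal E_Q(v_Q).$$

Moreover $\sum_Q\mathcal E_Q((Rv)_Q)\le C\|v\|_1^2$. Apply the triangle inequality to $G\mathbf v=c(\mathbf v)+e$, and use (8) on both $V_t$ and $V_T$. This gives an absolute constant $C_0\ge1$ with

$$q_{t,T}(G\mathbf v)\le C_0\hat q(\mathbf v),\qquad \hat q(Rv)\le C_0q_{t,T}(v). \tag{13}$$

Put $m=m(\phi,q_{t,T})$ and $\hat m=m(\hat\phi,\hat q)$. By (5), (12) and (13), $\hat m\le m/C_0$. Minimizing first over patch vectors with prescribed means shows that

$$\hat m=\min_{c\in V_T}\ \Gamma(c)+\tfrac12q_{T,T}(c),\qquad\Gamma(c)=\sum_Q\Gamma_Q(c_Q).$$

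By Proposition 1, $\Gamma$ is simple and can be tabulated within the stated cost. Also $\Gamma(0)\le0$.

Apply the coarse reducer to $\Gamma-\Gamma(0)$, and let $\mathbf v$ collect the corresponding minimizers in (11). Then

$$\hat\phi(\mathbf v)+\tfrac12\hat q(\mathbf v)\le\tfrac12(\hat m+\Gamma(0))\le\tfrac12\hat m .$$

Return $G\mathbf v/C_0$. By (5), (12) and (13), its objective value is at most $m/(2C_0^2)$. Thus $\alpha_0=1/(12C_0^2)$ suffices. ∎

### 3.2 Computational cost of the recursion

*Proof of Theorem 1.* Fix a power of two $b\ge4$. We construct a $\frac12$-reducer for $q_{t,t}$ and denote its cost by $\mathcal W(t)$.

For $t=1$ the dimension is $2^d$. By (5) and (9), minimizing $\phi+\frac C2|\cdot|^2$ is a reducer with an absolute constant. Hence $\mathcal W(1)\le C(\Theta+L)$.

For $t<1$, put $T=\min\{bt,1\}$. By (8) and Proposition 5 in Appendix A, it suffices to make $O(b^2\log b)$ calls of the reducer of Proposition 2. Therefore

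$$\mathcal W(t)\le C_1b^2\log b\,\big(\mathcal W(T)+(\Theta+b^{3d}L^2)t^{-d}\big).$$

From one level to the next, the normalized cost $t^d\mathcal W(t)$ is multiplied by at most $C_1b^{2-d}\log b$ and increased by at most $Cb^{3d+3}(\Theta+L^2)$. When $T=1$, the latter term also absorbs $\mathcal W(1)$.

For $d=3$, choose a constant $b$ that makes the multiplier at most $\frac12$. For $d=2$, choose $\log_2b=2+\lceil\sqrt{L\log L}\rceil$ and note that there are at most $1+L/\log_2b$ coarsening steps. In both cases,

$$\mathcal W(h)\le C\chi_dN(\Theta+L^2).$$

Property (M) persists when $\Lambda$ is increased, so we may assume from the start that $\Lambda^2h^4\ge\gamma$. The quadratic form of $\Phi$ then lies between $q_{h,h}$ and $\nu^2q_{h,h}$. Proposition 5 halves the gap with $O(\nu\log\nu)$ calls. Repeating this $\lceil\log_2(1/\varepsilon)\rceil$ times completes the proof. ∎

**Remark 1.** No strict complementarity or regularity of the active set is used. Quadratic $\phi_i$ with arbitrary nonnegative curvature are also allowed. Thus, under Property (M), the theorem covers the Schur complement systems of [1] for every barrier diagonal.

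## 4 Gauss-Newton steps for the coefficient problem

We return to Section 2.1. In this section and in Appendix B, constants depend only on $\rho_\ell$, $\rho_u$ and $M$.

**Theorem 2.** *Let $\rho\in\mathcal A$, $\|\rho\|_1,\|\delta_0\|_1\le R$, $\gamma\ge h^4$ and $\varepsilon\in(0,1)$. For every measurable $\omega$, a feasible point of (4) with objective value within $\varepsilon$ of the minimum can be computed deterministically in*

$$N\exp\!\big(C\sqrt L\,(R+\sqrt{\log L})\big)\log^2(2/\varepsilon)$$

*operations. The minimum value is obtained to the same accuracy.*

*Proof.* Write $\Lambda$ for any quantity bounded by $\exp(C(1+R)\sqrt L)$; its value may change from line to line. By Proposition 7, $\|u\|_{L^\infty}\le C$, so $a$ is uniformly equivalent to the $H^1$ inner product. Let $F_t\delta\in V_t$ be the Galerkin solution of (3) on $V_t$, with $\rho$ and $u$ unchanged. Thus $F_h=F$.

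*Smoothing.* The state $u$ is the Galerkin approximation of the Neumann solution $\bar u$ of

$$-\nabla\cdot(\rho\nabla\bar u)+\bar u=g-u^3/3.$$

Proposition 8 gives $\|\bar u\|_{H^2}\le\Lambda$, and so $\|u-\bar u\|_1\le\Lambda h$. Let $\mathbf b\in V_h^2$ be the Scott-Zhang interpolant of $\nabla\bar u$. Approximation, discrete Sobolev and inverse estimates give

$$\|\mathbf b\|_1+\|\mathbf b\|_{L^\infty}+\|\nabla u\|_{L^\infty}+h^{-1}\|\mathbf b-\nabla u\|_0\le\Lambda. \tag{14}$$

For $\|y\|_0=1$, let $\lambda\in V_h$ solve $a(v,\lambda)=\int yv$ for all $v\in V_h$. The same argument gives a field $\mathbf b'$ satisfying (14) with $\lambda$ in place of $u$. Hence

$$\|\mathbf b\cdot\mathbf b'\|_1\le\Lambda,\qquad\|\nabla u\cdot\nabla\lambda-\mathbf b\cdot\mathbf b'\|_0\le\Lambda h .$$

Since $\int yF\delta=-\int\delta\,\nabla u\cdot\nabla\lambda$, an inverse estimate yields

$$\|F\delta\|_0\le\Lambda(\|\delta\|_{-1}+h\|\delta\|_0)\le\Lambda\|\delta\|_{-1},\qquad\delta\in V_h. \tag{15}$$

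*Approximation.* Let $w$ solve (3) on all of $H^1(\Omega)$, and let $\bar w$ solve the same equation with $\nabla\bar u$ in place of $\nabla u$. Because $\partial_n\bar u=0$, the right-hand side for $\bar w$ is the function $\delta\Delta\bar u+\nabla\delta\cdot\nabla\bar u$. Its $L^2$ norm is at most $\Lambda\|\delta\|_1$ by Proposition 8. Therefore

$$\|\bar w\|_{H^2}\le\Lambda\|\delta\|_1,\qquad \|w-\bar w\|_1\le C\|\delta\|_{L^\infty}\|u-\bar u\|_1\le\Lambda h\|\delta\|_1 .$$

Céa's lemma gives $\|w-F_t\delta\|_1\le\Lambda t\|\delta\|_1$. Aubin-Nitsche duality, again with Proposition 8, gives $\|w-F_t\delta\|_0\le\Lambda t^2\|\delta\|_1$. Applying this on the meshes $t$ and $h$, we get

$$\|(F-F_t)\delta\|_0\le\Lambda t^2\|\delta\|_1 . \tag{16}$$

*Inexact PDE solves.* The $H^1$ Gram matrix on $V_t$ is inverted by fast cosine transforms in $O(Lt^{-2})$ operations. The convex energy associated with (1) has a Hessian uniformly equivalent to this matrix on $H^1$-bounded sets. Preconditioned gradient descent for (1) and preconditioned Richardson iteration for (3) therefore converge at uniform linear rates. All coarse matrices, including the mass matrices on $\omega$, are obtained by Galerkin restriction in $O(N)$ operations.

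Let $0<\xi\le h^2/2$. Running a fixed number $O(\log(1/\xi))$ of these iterations gives a residual $\tilde r$ and *linear* maps $\tilde F_t$ with

$$\|\tilde r-r(\rho)\|_\omega\le\xi,\qquad\|(\tilde F_t-F_t)\delta\|_0\le\xi\|\delta\|_1 .$$

By (15), (16) and the inverse estimate $h^2\|\delta\|_1\le C\|\delta\|_{-1}$, the seminorms $[\delta]_t=\|\tilde F_t\delta\|_\omega$ satisfy Property (M) with $\Theta=O(L\log(1/\xi))$.

Feasible steps satisfy $\|\delta\|_1\le C/h$ and $\|r(\rho)+F\delta\|_\omega\le C$. Using $\tilde r$ and $\tilde F_h$ thus changes the objective of (4) by at most $C\xi h^{-5}$. Take $\xi$ to be a small multiple of $\varepsilon h^5$. The gap at $\delta=0$ is at most $C(R^2+h^{-4})$. Now apply Theorem 1, with the bounds and linear terms placed in $\phi$ and with $\nu\le2+\Lambda$. ∎

## 5 A global Gauss-Newton method

### 5.1 Choice of the regularization parameter

In [1, Table 2], the discrepancy principle assigns $\gamma=2.2,\ 4.6,\ 10,\ 22$ (in units of $10^{-4}$) to noise levels of $1,2,5,10$ percent. The ratio of discrepancy to $\gamma$ is thus nearly constant. We fix this ratio and allow $\gamma$ itself to be small.

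Given $S\ge1$ and $\gamma_0\in[h^4,1]$, consider

$$\min_{\rho\in\mathcal A,\ \gamma\ge\gamma_0}\ \frac{f_\gamma(\rho)}\gamma+\frac{S^2\gamma}2 . \tag{17}$$

For fixed $\rho$, the optimal parameter is

$$\gamma(\rho)=\max\{\gamma_0,\ \|r(\rho)\|_\omega/S\}.$$

If $(\rho,\gamma(\rho))$ is $\varepsilon$-optimal in (17), then comparing it with pairs that have the same $\gamma$ shows that

$$f_\gamma(\rho)\le\min_{\mathcal A}f_\gamma+\varepsilon\gamma,\qquad\gamma=\gamma(\rho). \tag{18}$$

Any fixed parameter $\gamma_0$ is a special case, since $S\ge2M/\gamma_0$ forces $\gamma(\rho)=\gamma_0$. The purpose of (17) is to obtain bounds that remain uniform as $\gamma\to0$ with $S$ fixed.

For $x\ge0$, let $\Psi(x)=\min_{\gamma\ge\gamma_0}\big(x^2/(2\gamma)+S^2\gamma/2\big)$. This function is convex, nondecreasing and $S$-Lipschitz, and

$$Sx\le\Psi(x)\le Sx+S^2\gamma_0/2. \tag{19}$$

Up to a constant, (17) is the minimization over $\mathcal A$ of $E(\rho)-\int\rho_0\rho$, where

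$$E(\rho)=\tfrac12\|\rho\|_1^2+\Psi(\|r(\rho)\|_\omega).$$

### 5.2 The dimension of the nonconvexity

For $k$ a power of four, divide $\Omega$ into $k$ equal squares. Let $\Pi\rho\in\mathbb R^k$ list the averages of $\rho$ over these squares. Then $|\Pi\rho|^2\le k\|\rho\|_0^2$.

**Proposition 3.** *There are $k\le CS^C$ and $1\le\beta\le CS$, independent of $h$, $\gamma_0$ and $\omega$, such that*

$$S\|u(\rho+\delta)-u(\rho)-F\delta\|_0\le\tfrac14\|\delta\|_1^2+\beta|\Pi\delta|^2$$

*whenever $\rho,\rho+\delta\in\mathcal A$.*

*Proof.* Take $s>2$ from Proposition 7 and define $p$ by $1/p+1/s=1/2$. Put $u=u(\rho)$ and $w=u(\rho+\delta)-u$. Subtracting the state equations and testing with $w$ gives

$$\|w\|_1\le C\|\delta\|_{L^p}\|\nabla u\|_{L^s}\le C\|\delta\|_{L^p}.$$

The remainder $e=w-F\delta$ satisfies

$$a(e,v)=-\int_\Omega\big(\delta\,\nabla w\cdot\nabla v+(uw^2+w^3/3)v\big),\qquad v\in V_h.$$

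Test with the discrete adjoint whose right-hand side is $e$. Its $W^{1,s}$ and $L^\infty$ norms are at most $C\|e\|_0$ by Proposition 7. Both states are uniformly bounded, so $\|e\|_0\le C\|\delta\|_{L^p}^2$.

The Sobolev-Poincaré inequality on each square gives

$$\|\delta\|_{L^p}\le Ck^{-1/p}\|\delta\|_1+|\Pi\delta|.$$

Choose $k$ as a sufficiently large multiple of $S^{p/2}$ and $\beta$ as a sufficiently large multiple of $S$. ∎

For the rest of this section, constants may also depend on $S$. Put $D=\rho_u+1$ and, for $z\in\mathbb R^k$, define

$$E_z(\rho)=E(\rho)+\beta|\Pi\rho-z|^2,\qquad W(z)=\min_{\mathcal A}E_z .$$

**Proposition 4.** *Let $z\in[-D,D]^k$ and $\xi\in(0,1)$. One can compute $W(z)$ to accuracy $\xi$, and a point $\rho\in\mathcal A$ with $E_z(\rho)\le W(z)+\xi$, in $N\exp(C\sqrt{L\log L})\log^4(2/\xi)$ operations.*

*Proof.* At $\rho\in\mathcal A$, define the model

$$P(\delta)=\tfrac12\|\rho+\delta\|_1^2+\Psi(\|r(\rho)+F\delta\|_\omega)+\beta|\Pi\rho-z|^2+2\beta(\Pi\rho-z)\cdot\Pi\delta .$$

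It is $1$-strongly convex in $\|\cdot\|_1$, and $P(0)=E_z(\rho)$. With $K=\frac14+2\beta k$, Proposition 3 gives, for feasible $\delta$,

$$P(\delta)-\tfrac14\|\delta\|_1^2\le E_z(\rho+\delta)\le P(\delta)+K\|\delta\|_1^2. \tag{20}$$

Let $\rho+\delta^\star$ minimize $E_z$, and put $\tau=1/(4K+2)$. Strong convexity and (20) give

$$P(\tau\delta^\star)+K\|\tau\delta^\star\|_1^2\le(1-\tau)E_z(\rho)+\tau W(z)+\tau\Big(\tfrac14-\tfrac{1-\tau}2+K\tau\Big)\|\delta^\star\|_1^2 .$$

The last term vanishes. Consequently, minimizing the upper model in (20) to accuracy $\xi'$ produces $\rho^+\in\mathcal A$ with

$$E_z(\rho^+)-W(z)\le(1-\tau)\big(E_z(\rho)-W(z)\big)+\xi'.$$

Start from the constant $\rho_\ell$ and take $\xi'=\tau\xi/4$. The initial objective value is at most $C$, so all iterates satisfy $\|\rho\|_1\le C$. After $O(\log(2/\xi))$ steps the gap is at most $\xi/2$. One more state solve evaluates $E_z$ to accuracy $\xi/2$.

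It remains to minimize the upper model. By the definition of $\Psi$, this amounts to minimizing

$$V(\gamma)=\tfrac12S^2\gamma+\min_{\rho+\delta\in\mathcal A}\Big((K+\tfrac12)\|\delta-\delta_0\|_1^2+\tfrac1{2\gamma}\|r(\rho)+F\delta\|_\omega^2\Big)$$

over $\gamma\in[\gamma_0,C]$, where $\|\delta_0\|_1\le C$. The function $V$ is convex, because $\|y\|^2/\gamma$ is jointly convex in $(y,\gamma)$. It is also $Ch^{-8}$-Lipschitz. Theorem 2, with parameter $(2K+1)\gamma$, evaluates it.

Use ternary search with evaluations accurate to $\xi''$. By convexity, discarding a third of the interval raises the minimum over the retained interval by at most $2\xi''$. Thus $n=O(L+\log(1/\xi'))$ trisections suffice, with $\xi''=\xi'/(Cn)$. Multiplying the three operation counts proves the claim. ∎

### 5.3 Global search and its computational cost

Let $\rho_0$ be constant on each of the $k$ squares, with $|\rho_0|\le1$. Let $x\in\mathbb R^k$ list its values divided by $k$, so that $\int\rho_0\rho=x\cdot\Pi\rho$. Put $W_x(z)=W(z)-x\cdot z$.

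**Algorithm 1.** Start with the single cube $[-D,D]^k$. At stage $j=0,1,\dots$ the cubes have side $\ell_j=2^{1-j}D$. Put $\Delta_j=\beta k\ell_j^2$.

1. At each cube center $z$, use Proposition 4 to compute $W_x(z)$ to accuracy $\Delta_j$, and a point $\rho_z$ with $E_z(\rho_z)\le W(z)+\Delta_j$.
2. Retain the cubes whose computed values are within $3\Delta_j$ of the smallest one.
3. If $7\Delta_j\le\varepsilon$, return $\rho_z$ for a retained center. Otherwise split each retained cube into $2^k$ cubes and continue.

**Theorem 3.** *In the setting of Section 2.1, let $S\ge1$, $\gamma_0\in[h^4,1]$ and $\varepsilon>0$, and let $\rho_0$ be as above. Algorithm 1 returns $\rho\in\mathcal A$ such that $(\rho,\gamma(\rho))$ is within $\varepsilon$ of the global minimum of (17). In particular, (18) holds. Put*

$$\mathcal T=N\exp(C\sqrt{L\log L})\log^5(2+1/\varepsilon),$$

*where $C$, like $k$, depends only on $\rho_\ell,\rho_u,M$ and $S$.*

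*(a) If the $k$ values of $\rho_0$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1$, then the expected number of operations is at most $\sigma^{-k}\mathcal T$.*

*(b) Suppose $\rho_0=0$ and, for some $\rho^\dagger\in\mathcal A$ and $\kappa\in(0,1]$,*

$$E(\rho')\ge\min_{\mathcal A}E+\kappa\|\rho'-\rho^\dagger\|_1^2-\varepsilon\qquad\text{for all }\rho'\in\mathcal A. \tag{21}$$

*Then the number of operations is at most $\kappa^{-k/2}\mathcal T$, and $\|\rho-\rho^\dagger\|_1^2\le2\varepsilon/\kappa$.*

*Proof.* Completing the square gives

$$E_z(\rho)-x\cdot z=E(\rho)-x\cdot\Pi\rho-\frac{|x|^2}{4\beta}+\beta\Big|z-\Pi\rho-\frac x{2\beta}\Big|^2. \tag{22}$$

Let $\rho^\star$ minimize $E(\rho)-x\cdot\Pi\rho$ over $\mathcal A$. By (22), $W_x$ attains its minimum $W^\star$ over $\mathbb R^k$ at the point $z^\star=\Pi\rho^\star+x/(2\beta)\in[-D,D]^k$, and

$$W_x(z)\le W^\star+\beta|z-z^\star|^2 .$$

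A cube containing $z^\star$ therefore has computed value at most $W^\star+2\Delta_j$. Every computed value is at least $W^\star-\Delta_j$, so this cube is retained. By induction such a cube is present at every stage. Hence all retained centers satisfy

$$W_x(z)\le W^\star+6\Delta_j. \tag{23}$$

By (22), the returned point has optimality gap at most $7\Delta_j\le\varepsilon$.

There are $O(\log(2+1/\varepsilon))$ stages. By Proposition 4, it remains to bound the number of cubes retained at each stage before the last.

(a) Fix one of the $(2D/\ell_j)^k$ possible centers $z$, and write $\ell=\ell_j$. If $z$ is retained, (23) gives $W_x(z)\le W_x(z\pm\ell e_i)+6\Delta_j$ for each coordinate vector $e_i$. Equivalently,

$$\frac{W(z)-W(z-\ell e_i)-6\Delta_j}{\ell}\le x_i\le\frac{W(z+\ell e_i)-W(z)+6\Delta_j}{\ell}.$$

These intervals do not depend on $x$. The function $W(z)-\beta|z|^2$ is concave, being a minimum of affine functions. Each interval therefore has length at most $2\beta\ell+12\Delta_j/\ell\le14\beta k\ell$.

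The $x_i$ are independent and uniform on intervals of length $2\sigma/k$. Thus $z$ is retained with probability at most $(7\beta k^2\ell/\sigma)^k$. The expected number of retained cubes is at most $(14\beta k^2D/\sigma)^k$, independently of $j$.

(b) Before the last stage, $\varepsilon<7\Delta_j$. Let $z$ be a retained center and let $\rho'$ minimize $E_z$. Here $W^\star=\min E$, so (21) and (23) give

$$\kappa\|\rho'-\rho^\dagger\|_1^2+\beta|\Pi\rho'-z|^2\le13\Delta_j .$$

Hence $|z-\Pi\rho^\dagger|\le C\kappa^{-1/2}\ell_j$, which holds for at most $C\kappa^{-k/2}$ centers. The error bound follows by inserting the output into (21). ∎

The growth condition follows from a variational source condition of the type introduced in [23].

**Corollary 1.** *Let $\rho^\dagger\in\mathcal A$ satisfy $\|r(\rho^\dagger)\|_\omega\le\zeta$, where $\zeta\in[h^4,1]$. Suppose that, for fixed $S\ge1$ and $\kappa\in(0,1]$,*

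$$\kappa\|\rho-\rho^\dagger\|_1^2\le\tfrac12\|\rho\|_1^2-\tfrac12\|\rho^\dagger\|_1^2+S\|u(\rho)-u(\rho^\dagger)\|_\omega\qquad\text{for all }\rho\in\mathcal A .$$

*Then Algorithm 1, with $\rho_0=0$, $\gamma_0=\zeta$ and $\varepsilon=3S^2\zeta$, returns $\rho$ with $\|\rho-\rho^\dagger\|_1\le S\sqrt{6\zeta/\kappa}$ in $N^{1+o(1)}$ operations.*

*Proof.* By (19) and the hypothesis, every $\rho\in\mathcal A$ satisfies

$$E(\rho)\ge\tfrac12\|\rho^\dagger\|_1^2+\kappa\|\rho-\rho^\dagger\|_1^2-S\zeta .$$

Also $\min E\le E(\rho^\dagger)\le\frac12\|\rho^\dagger\|_1^2+S\zeta+S^2\zeta/2$. Thus (21) holds, and Theorem 3(b) applies. ∎

**Remark 2.** These results need no initial guess, tangential cone condition or smallness of $S$. The price is a constant that is exponential in a power of $S$. Theorem 3 gives no uniform bound when the ratio of discrepancy to $\gamma$ tends to infinity.

## 6 Conclusion

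For the planar coefficient problem with two-sided bounds on uniform meshes, a bound-constrained Gauss-Newton step at an $H^1$-bounded iterate has almost linear cost whenever $\gamma\ge h^4$. This holds for every observation set and active set. When the ratio of discrepancy to $\gamma$ is controlled by the rule (17), the nonconvexity has bounded dimension. The global problem then has almost linear cost as well, either in expectation over a random reference field or under a growth condition.

These are complexity results in exact arithmetic, and the method has not been implemented. Practical constants, unstructured meshes and the three-dimensional nonlinear problem are left for future work.

## Appendix A Acceleration and compression

The first result is an inexact version of the accelerated proximal gradient method [24,25]. We give a proof because all errors must be measured relative to the initial gap.

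**Proposition 5.** *Let $q\le q'\le Kq$ be positive definite quadratic forms. A $\frac12$-reducer for $q'$ can be realized by $O(\alpha^{-1}\sqrt K\log(2K))$ calls of an $\alpha$-reducer for $q$, with $O(1)$ matrix products and vector operations per call.*

*Proof.* Write $\|\cdot\|^2=q$, $\Phi=\phi+\frac12q'$ and $m=\Phi(v^\star)=\min\Phi$. Define

$$P_y(v)=\Phi(v)-\tfrac12q'(v-y)+\tfrac K2\|v-y\|^2 .$$

This function is a simple function plus $\frac K2q$, and $\Phi\le P_y\le\Phi+\frac K2\|\cdot-y\|^2$.

Set $n=\lceil5\sqrt K\rceil$, $x_0=z_0=0$ and $\theta_j=2/(j+2)$. For $0\le j<n$, perform these steps:

1. Put $y_j=(1-\theta_j)x_j+\theta_jz_j$.
2. Starting at $x_j$, use the reducer to divide the gap of $P_{y_j}$ by $16K(n+1)^4$. Call the result $x_{j+1}$ and its remaining gap $\xi_j$.
3. Put $z_{j+1}=x_j+(x_{j+1}-x_j)/\theta_j$.

This uses the stated number of calls. Define

$$e_j=\Phi(x_j)-m,\qquad U_j^2=\tfrac14j(j+2)e_j+\tfrac K2\|v^\star-z_j\|^2 .$$

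Let $\bar x$ minimize $P_{y_j}$, and put $v=(1-\theta_j)x_j+\theta_jv^\star$. Bounding $P_{y_j}(v)$ from below by strong convexity, and from above by convexity of $\Phi$, gives

$$e_{j+1}+\tfrac K2\|v-\bar x\|^2\le\theta_j^2U_j^2+\xi_j .$$

We have $\frac K2\|\bar x-x_{j+1}\|^2\le\xi_j$ and $v-x_{j+1}=\theta_j(v^\star-z_{j+1})$. Since $\frac14(j+1)(j+3)\le\theta_j^{-2}$, Minkowski's inequality yields

$$U_{j+1}\le U_j+(j+2)\sqrt{\xi_j}.$$

Let $\bar U_j=\max\{U_j,\sqrt{K|m|}\}$, so that $\bar U_0^2=K|m|$. For $j=0$, the gap of $P_{y_j}$ at $x_j$ is at most $|m|$. For $j\ge1$, using $\|x_j-v^\star\|^2\le2e_j$, it is at most

$$e_j+\tfrac K2\|x_j-z_j\|^2\le3Ke_j+K\|z_j-v^\star\|^2\le4KU_j^2 .$$

Hence $\sqrt{\xi_j}\le\bar U_j/(2(n+1)^2)$, and so $\bar U_{j+1}\le(1+\frac1{2n})\bar U_j$. It follows that $U_n^2\le3K|m|$ and $e_n\le12K|m|/n^2\le|m|/2$. ∎

The second result is a variant of the compression step in [9].

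**Proposition 6.** *Suppose $c_-|v|^2\le q(v)\le c_+|v|^2$ on $\mathbb R^n$, with $c_\pm>0$ known. Let $\phi$ be simple with $\phi(0)=0$, and put $J=\log(2nc_+/c_-)$. In $O(nLJ)$ operations one can construct a separable convex $\tilde\phi\ge\phi$ with*

$$\tilde\phi(0)=0,\qquad m(\tilde\phi,q)\le\tfrac16m(\phi,q).$$

*Its components are piecewise linear, with compact domains and $O(J)$ pieces.*

*Proof.* Put $m=m(\phi,q)$, attained at $v^\star$. Compute the minimizer $\bar v$ of $\phi+\frac{c_+}2|\cdot|^2$, and denote the minimum by $-e$. By (5), $(c_-/c_+)|m|\le e\le|m|$. If $e=0$, take the indicator of the origin. Otherwise put

$$r_0=\sqrt{e/(2nc_+)},\qquad r_1=\sqrt{2c_+e}/c_- ,$$

and note that $|v^\star|\le r_1$.

Consider the points $0$, $\bar v_i$ and $\pm2^jr_0$, where $j\ge0$ and $2^jr_0\le r_1$. Let $\tilde\phi_i$ interpolate $\phi_i$ linearly at those points where it is finite, and set $\tilde\phi_i=\infty$ outside their convex hull. This is a convex majorant with $O(J)$ pieces.

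Let $I=\{i:|v_i^\star|<r_0\}$. Put $w_i=\bar v_i$ for $i\in I$, and $w_i=v_i^\star$ otherwise. If $w_i\ne0$, some interpolation point $p$ lies between $w_i/2$ and $w_i$. Convexity then gives

$$\tilde\phi_i(w_i/3)\le\frac{w_i}{3p}\,\phi_i(p)\le\tfrac13\phi_i(w_i).$$

The coordinatewise optimality of $\bar v$ and the triangle inequality give

$$\phi(w)+\tfrac{c_+}2|\bar v_I|^2\le\phi(v^\star)+\tfrac{c_+}2|v_I^\star|^2,\qquad \tfrac13q(w)\le q(v^\star)+c_+|v_I^\star|^2+c_+|\bar v_I|^2 .$$

Thus $\phi(w)+\frac16q(w)\le m+c_+nr_0^2\le m/2$. Consequently $\tilde\phi(w/3)+\frac12q(w/3)\le m/6$. ∎

## Appendix B Elliptic estimates in the plane

The first estimate is a finite element version of Meyers' theorem.

**Proposition 7.** *There is $s>2$, depending only on $\rho_\ell$ and $\rho_u$, such that $\|u(\rho)\|_{W^{1,s}}\le C$ for all $\rho\in\mathcal A$. If $\lambda\in V_h$ solves $a(v,\lambda)=\int yv$ for all $v\in V_h$, then $\|\lambda\|_{W^{1,s}}\le C\|y\|_0$. The same bounds hold in $L^\infty$.*

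*Proof.* We use Šneĭberg's theorem in its quantitative form [26, Appendix A]. Suppose an operator is bounded between the endpoints of two complex interpolation scales and is invertible at an interior index. Then it is uniformly invertible on an interval around that index. The interval and the bound depend only on the index, the endpoint norms and the norm of the given inverse.

Let $I_h$ be the Scott-Zhang projection onto $V_h$, and define

$$B(w,v)=\int_\Omega\big(\rho\nabla I_hw\cdot\nabla I_hv+I_hw\,I_hv\big)+(w-I_hw,\,v-I_hv)_{H^1}.$$

This form is uniformly bounded on $W^{1,p}\times W^{1,p'}$ for $4/3\le p\le4$, and uniformly coercive on $H^1$. It therefore induces a uniformly invertible map $W^{1,s}\to(W^{1,s'})^*$ for some $s>2$.

The Galerkin Neumann solution of $-\nabla\cdot(\rho\nabla w)+w=f$ satisfies $B(w,v)=\int fI_hv$. Since $W^{1,s'}\subset L^2$, it follows that $\|w\|_{W^{1,s}}\le C\|f\|_0$.

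Apply this first with $f=g-u^3/3$, which is bounded in $L^2$ because $\|u\|_1\le C$. The embedding $W^{1,s}\subset L^\infty$ then bounds $u$. Finally, take $f=y-u^2\lambda$ and use $\|\lambda\|_0\le\|y\|_0$. ∎

The second estimate rests on the similarity principle of Bers and Vekua [27].

**Proposition 8.** *Let $\rho\in\mathcal A$ with $\|\rho\|_1\le R$, and let $c$ be measurable with $1\le c\le C$. Let $\lambda\in H^1(\Omega)$ be the Neumann solution of $-\nabla\cdot(\rho\nabla\lambda)+c\lambda=y$. Then, with $\Lambda=\exp(C(1+R)\sqrt L)$,*

$$\|\lambda\|_{H^2}\le\Lambda\|y\|_0,\qquad\|\nabla\delta\cdot\nabla\lambda\|_0\le\Lambda\|\delta\|_1\|y\|_0\quad(\delta\in V_h).$$

*Proof.* The energy estimate gives $\|\lambda\|_1\le C\|y\|_0$. Since $\rho$ is Lipschitz, $\lambda$ solves the Neumann problem

$$\Delta\lambda=f-\rho^{-1}\nabla\rho\cdot\nabla\lambda,\qquad f=(c\lambda-y)/\rho. \tag{24}$$

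Expansion in cosines gives $\|\lambda\|_{H^2}\le C(\|\Delta\lambda\|_0+\|\lambda\|_0)<\infty$.

Extend $\lambda$, $\rho$ and $f$ by even reflection to $\Omega'=(-1,2)^2$. Put $Z=\partial_1\lambda-i\partial_2\lambda$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Then

$$\bar\partial Z=AZ+f/2\quad\text{on }\Omega',$$

where $A=-\nabla\rho\cdot\nabla\lambda/(2\rho Z)$, with $A=0$ where $Z=0$ and outside $\Omega'$. We have $\|A\|_{L^2}\le CR$ and, by an inverse estimate, $\|A\|_{L^\infty}\le CR/h$.

Let $\mathcal C$ denote convolution with $1/(\pi z)$, and put $\psi=\mathcal CA$. Then $\psi\in W^{1,p}_{\rm loc}$ for every finite $p$, and $\bar\partial\psi=A$. Splitting the kernel at $|z|=h$ gives, on $\Omega'$,

$$|\psi|\le Ch\|A\|_{L^\infty}+C\sqrt L\,\|A\|_{L^2}\le CR\sqrt L .$$

Choose $\eta\in C_c^\infty(\Omega')$ equal to one on $\Omega$. A compactly supported function is the Cauchy transform of its $\bar\partial$ derivative, so

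$$e^{-\psi}\eta Z=\mathcal C\big[e^{-\psi}(\eta f/2+Z\bar\partial\eta)\big].$$

Take $p=L+2$. On a disc of radius five, the kernel has $L^{2p/(p+2)}$ norm at most $Cp$. Young's inequality therefore gives

$$\|\nabla\lambda\|_{L^p(\Omega)}\le Cp\,e^{CR\sqrt L}\|y\|_0 .$$

For $\delta\in V_h$, an inverse estimate gives $\|\nabla\delta\|_{L^{2p/(p-2)}}\le Ch^{-2/p}\|\delta\|_1\le C\|\delta\|_1$. Hölder's inequality proves the second claim. Applying it with $\delta=\rho$ in (24) proves the first. ∎
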